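# Square-Root Regret for Pricing in Consumer Networks with Unknown Utilities and Taste Shocks: A Quantile-Matching Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist repeatedly sells a divisible good to $N$ consumers on a directed, signed network. Each consumer has an unknown strongly concave utility and a private taste shock with an unknown distribution. We prove that the minimax regret over $T$ periods is $N\sqrt T$ up to logarithmic factors. This parametric rate holds although marginal utilities and shock densities may be discontinuous, revenue may have many peaks, and consumption may lie on the boundary. The bound remains informative when $N\gg T$. If consumption has nondegenerate variance, the network may be unknown as well, at a cost polynomial in the number of unknown weights per consumer. The gain comes from observing the distribution of consumption: in the same markets, a seller who sees only noisy mean demand suffers regret $\Omega(NT^{2/3})$. The proof treats each price as a matching between consumption levels and shock quantiles, and shows that almost every new match is implied by a short chain of earlier ones.

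## 1 Introduction and Related Work

A seller who faces a network of consumers must anticipate how a discount to one of them changes the purchases of the others. This depends on the curvature of every consumer's utility, which the seller rarely knows. A parametric model makes learning fast, but a wrong one produces wrong prices indefinitely. How much revenue does it cost to assume no functional form?

Bracale and Michailidis (2026) raised this question for general nonlinear utilities. For a known network and $\alpha$-Hölder marginal utilities, they state a regret bound with exponent $(2\alpha+1)/(3\alpha+1)\ge 3/4$. They leave three cases open: large networks, utilities such as the logit that are not Hölder, and boundary equilibria.

The nonparametric pricing literature suggests that the best possible exponent is $2/3$. We show that it is $1/2$ when the randomness in demand comes from private taste shocks, including in all three cases.

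**Prior Work on Pricing in Networks.** Candogan, Bimpikis and Ozdaglar (2012) and Bloch and Quérou (2013) relate optimal prices to centrality when demand is known and linear. We use the nonlinear utilities of Bracale and Michailidis, together with quantitative forms of their two uniqueness conditions.

Our learning problem differs from theirs in three ways. Shocks are private, as in Brock and Durlauf (2001); Corollary 1 treats their publicly observed shocks on diffuse networks. Regret is measured in the expected revenue the seller earns, whereas they use the revenue at zero shock. Finally, a condition on the shock density replaces their centering and sub-Gaussian assumptions.

**Prior Work on Demand Learning.** For unit demand with no condition on the shape of revenue, the optimal regret exponent is $2/3$ (Kleinberg and Leighton, 2003). For $\beta$-smooth demand it is $(\beta+1)/(2\beta+1)$ (Wang, Chen and Simchi-Levi, 2021). Gong, Zhang, Miao and Zhang (2026) obtain the latter exponent in a contextual model where the expected quantity is an unknown function of a random surplus. At finite smoothness, reaching $\sqrt T$ in this literature requires a condition on revenue, such as a unique well-curved maximum. We impose none. Instead we use the fact that each observed quantity maximizes a strongly concave utility.

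**Prior Work on the Techniques.** A consumer's first-order condition is a transformation model. Such models can be estimated at the root-$n$ rate under smoothness and a continuously distributed regressor (Horowitz, 1996; Chiappori, Komunjer and Kristensen, 2015). A low-regret seller cannot afford such a design, so we need a bound for arbitrary price sequences.

Quantile matching is an established identification device (Athey and Imbens, 2006), as is chaining the matches (D'Haultfœuille and Février, 2015; Torgovitsky, 2015). We control the length of the chains with a labelled version of a graph theorem of Bodwin, Haeupler, Hershkowitz and Tan (2025), whose proof we adapt. Bounding regret by confidence widths follows Russo and Van Roy (2013). Our holding times resemble the restart schedule of Luby, Sinclair and Zuckerman (1993).

The **key contributions** are the following.

1. **An extrapolation theorem.** Along any sequence of prices, earlier consumption distributions determine later ones, apart from a polylogarithmic number of prices' worth of exceptions. The error grows by only a logarithmic factor when the network is known (Theorem 1).
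2. **The minimax rate.** An optimistic policy has regret $\widetilde O((d+1)^2N\sqrt T)$ when each consumer has at most $d$ unknown coefficients (Theorem 2). A lower bound of order $N\sqrt T$ holds already for $d=0$ (Theorem 3(a)).
3. **A separation from mean-demand learning.** In the same class of markets, noisy observations of mean demand force regret $\Omega(NT^{2/3})$ (Theorem 3(b)).

**General notation.** We write $|\mathbf G|$ for the entrywise absolute value, $\rho$ for the spectral radius, and $\operatorname{logit}u=\ln\frac{u}{1-u}$. Throughout, $T\ge3$, $\Lambda=\ln(3NT)$, and $\mathcal X_T=\{1/T,\dots,(T-1)/T\}$. One constant $\kappa\ge2$ quantifies all assumptions. The letter $C$ denotes factors that depend only on $\kappa$ and are at most polynomial in it.

## 2 Problem Formulation

**Model Setup.** The network $\mathbf G=(g_{ij})$ is a real $N\times N$ matrix with zero diagonal. In each period the seller posts $\mathbf p$ from an arbitrary nonempty set $\mathcal P\subseteq[0,1]^N$. Consumer $i$ knows the market, observes $\mathbf p$ and her own shock $\xi_i$, and chooses $x_i\in[0,1]$.

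**Consumer objective.** Consumer $i$ maximizes the conditional expectation of

$$
U_i=\Big(\xi_i-b_ip_i+\sum_j g_{ij}x_j\Big)x_i-h_i(x_i).
$$

Intercepts are absorbed in $h_i$ and the network intensity in $\mathbf G$. Put $\theta_i=(b_i,g_{i1},\dots,g_{iN})$.

**Assumption 1 (Utilities).** Each $h_i$ is lower semicontinuous on $[0,1]$, finite on $(0,1)$, and $\mu_i$-strongly convex with $\mu_i\ge1/\kappa$. Also, $\|\theta_i\|_1\le\kappa$.

**Assumption 2 (Shocks).** Shocks are independent across consumers and periods, and $\xi_i$ has distribution function $H_i$. Its quantile function $q_i$ is locally absolutely continuous on $(0,1)$, and a version of the derivative satisfies

$$
\frac1\kappa\le q_i'(u)\le\frac{\kappa}{u(1-u)},\qquad q_i'(u)\le\kappa\, q_i'(u')\ \text{ whenever }|\operatorname{logit}u-\operatorname{logit}u'|\le2 .
$$

**Assumption 3 (Network).** With $\mathbf D=\operatorname{diag}(\mu_i)$, one of the following holds.

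- *Contraction condition:* $\rho(\mathbf D^{-1}|\mathbf G|)<1$, and the centrality vector $\mathbf V^\top=\mathbf 1^\top(\mathbf I-\mathbf D^{-1}|\mathbf G|)^{-1}$ satisfies $\|\mathbf V\|_2\le\kappa\sqrt N$.
- *Variational condition:* $\mathbf D-\frac12(\mathbf G+\mathbf G^\top)\succeq\mathbf I/\kappa$ and $\|\mathbf G\|_2\le\kappa$.

**Remark 1.** Assumption 1 covers linear–quadratic, logit, power, exponential and logarithmic utilities, and it allows kinks. For a suitable $\kappa$, Assumption 2 covers every density that is supported on an interval and bounded above and away from zero there, however irregular. It also covers every log-concave law, since $1/q_i'$ is then positive and concave.

### 2.1 Consumer equilibrium

Let $\psi_i$ be the right derivative of $h_i$, and let $\Gamma_i(v)=\arg\max_{x\in[0,1]}\{vx-h_i(x)\}$. The map $\Gamma_i$ is nondecreasing and $1/\mu_i$-Lipschitz. For $0<x<x'<1$,

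$$
\Gamma_i(v)\le x\iff v\le\psi_i(x),\qquad \psi_i(x')-\psi_i(x)\ge(x'-x)/\kappa. \tag{1}
$$

If $\mathbf m$ is the vector of expected consumptions, the best response is $x_i=\Gamma_i(\xi_i+\theta_i^\top z)$ with $z=(-p_i,\mathbf m)$.

A *type* is a triple $\omega=(h,H,\theta)$ satisfying Assumptions 1 and 2. A *market* is a list of $N$ types satisfying Assumption 3. At $z\in[-1,1]^{N+1}$, the consumption of a type has distribution function and mean

$$
F_\omega(x\mid z)=H\big(\psi(x)-\theta^\top z\big)\quad(0<x<1),\qquad M_\omega(z)=\int_0^1\big(1-F_\omega(x\mid z)\big)\,dx.
$$

By Assumption 2, $H$ is $\kappa$-Lipschitz, and $q(H(v))=v$ whenever $0<H(v)<1$. In particular,

$$
|F_\omega(x\mid z)-F_\omega(x\mid z')|\le\kappa|\theta^\top(z-z')|\le\kappa^2\|z-z'\|_\infty. \tag{2}
$$

Bayes–Nash equilibria correspond to fixed points of $\Phi_{\mathbf p}(\mathbf m)=\big(M_{\omega_i}(-p_i,\mathbf m)\big)_{i\le N}$.

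**Lemma 1 (Uniqueness and stability).** In every market, $\Phi_{\mathbf p}$ has a unique fixed point $\mathbf m(\mathbf p)$. For all $\mathbf m'\in[0,1]^N$,

$$
\|\mathbf m'-\mathbf m(\mathbf p)\|_1\le2\kappa^2\sqrt N\,\|\mathbf m'-\Phi_{\mathbf p}(\mathbf m')\|_2 .
$$

### 2.2 Seller objective

Expected revenue is $r(\mathbf p)=\mathbf p^\top\mathbf m(\mathbf p)$. After posting $\mathbf p^t$, the seller observes the consumption vector. Her regret is

$$
R(T)=\sum_{t=1}^T\big(r^\star-r(\mathbf p^t)\big),\qquad r^\star=\sup_{\mathbf p\in\mathcal P}r(\mathbf p).
$$

She knows $\kappa$, $T$, and all but at most $d$ entries of each $\theta_i$. She knows none of the $h_i$ or $H_i$. Thus $d=0$ means known network and price sensitivities, and $d=N$ means that both are entirely unknown. Let $\Omega_i$ be the set of types that agree with the known entries of $\theta_i$.

**Assumption 4 (Imposed only if $d\ge1$).** In the true market, $\operatorname{Var}(x_i)\ge1/\kappa$ in equilibrium for every $i$ and every $\mathbf p\in\mathcal P$.

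## 3 Extrapolation across prices

A consumer's rank in her shock distribution determines her rank in her consumption distribution. Precisely, if $u=F_\omega(x\mid z)$ lies in $(0,1)$, then

$$
\psi(x)-q(u)=\theta^\top z. \tag{3}
$$

This equation is linear in the unknowns $(\psi,q,\theta)$. View it as an edge between the level $x$ and the quantile $q(u)$. By (1), distinct levels are joined to well-separated quantiles, so one price supplies a whole matching. An alternating sum of (3) along a walk predicts an edge that has not been observed, with an error proportional to the length of the walk. The task is to show that short walks almost always exist.

Fix a consumer with true type $\omega\in\Omega_i$. Let $\ell$ be the least positive integer with

$$
2^\ell\ge2\kappa^2T(2\ell T+1)^d,
$$

and put $K=108\kappa^4\ell$. Since $d\le N$, we have $\ell\le C(d+1)\Lambda$.

**Definition 1.** Let $z_1,z_2,\dots$ be a finite sequence in $[-1,1]^{N+1}$, and let $\varepsilon\ge1/T$. Let $\mathcal V_s$ be the set of types $\tilde\omega\in\Omega_i$ such that

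$$
|F_{\tilde\omega}(x\mid z_{s'})-F_\omega(x\mid z_{s'})|\le\varepsilon\quad\text{for all }x\in\mathcal X_T\text{ and }s'<s.
$$

A pair $(s,x)$ with $x\in\mathcal X_T$ is *unresolved* if $|F_{\tilde\omega}(x\mid z_s)-F_\omega(x\mid z_s)|>K\varepsilon$ for some $\tilde\omega\in\mathcal V_s$.

**Theorem 1 (Extrapolation).** If $d\ge1$, suppose that each law $F_\omega(\cdot\mid z_s)$ has variance at least $1/\kappa$. Then there are at most $CT\ell^2\Lambda$ unresolved pairs, whatever the length of the sequence and the value of $\varepsilon$.

Each $z_s$ contributes $T-1$ pairs, so the exceptions amount to $C\ell^2\Lambda$ prices. For comparison, determining an arbitrary Lipschitz demand curve to accuracy $\varepsilon$ takes order $1/\varepsilon$ prices.

**Remark 2 (The role of curvature).** Unit demand corresponds to a linear $h$. Then $\psi$ is constant, and a price supplies only one equation. Strong convexity, which Bracale and Michailidis impose to obtain a unique equilibrium, is also what makes fast learning possible.

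## 4 Seller optimization with unknown utilities, shocks and network

The policy keeps every type that fits the observed consumption distributions and prices optimistically. Different consumers need different sample sizes at a given price. Random holding times serve all of them at once.

**Algorithm 1.** The input is a radius $\lambda\ge1$. Set $\mathcal C_i=\Omega_i$ for all $i$. For blocks $s=1,2,\dots$, until $T$ periods have elapsed:

1. Among all prices in $\mathcal P$ and all markets in $\prod_i\mathcal C_i$, choose a pair whose revenue is within $1/T$ of the supremum. Call its price $\mathbf p^{(s)}$. If no market remains, choose any price.
2. Independently draw $n_s\in\{1,\dots,T\}$ with $\mathbb P(n_s\ge n)=1/n$ for $n\le T$. Post $\mathbf p^{(s)}$ for $n_s$ periods.
3. Let $\widehat F_i^s$ be the empirical distribution function of $x_i$ in this block. Set $\widehat m_i^s=\frac1T\sum_{x\in\mathcal X_T}(1-\widehat F_i^s(x))$ and $\widehat z_i^s=(-p_i^{(s)},\widehat{\mathbf m}^s)$.
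4. Keep in $\mathcal C_i$ only the types $\tilde\omega$ with
$$
\max_{x\in\mathcal X_T}\big|F_{\tilde\omega}(x\mid\widehat z_i^s)-\widehat F_i^s(x)\big|\le3\kappa^2\lambda/\sqrt{n_s}.
$$

The policy uses consumption only through its position on the grid. It therefore has finitely many possible histories, and no measurability issue arises in Step 1.

**Theorem 2 (Square-root regret).** Under Assumptions 1–4, Algorithm 1 with $\lambda=\sqrt\Lambda$ satisfies, for all $N\ge1$ and $T\ge3$,

$$
\mathbb E\,R(T)\le C\,(d+1)^2\,N\sqrt T\,\ln^{9/2}(3NT).
$$

**Theorem 3 (Lower bounds).** Let $\kappa\ge64$ and $\mathcal P=[1/2,1]^N$, and let $\mathbf G=\mathbf 0$ and $b_i=1$ be known. There is an absolute constant $c>0$ with the following properties.

(a) Every policy has $\mathbb E\,R(T)\ge cN\sqrt T$ in some market.

(b) Suppose that, instead of consumption, the seller observes $\mathbf m(\mathbf p^t)$ plus independent standard Gaussian noise. Then every policy has $\mathbb E\,R(T)\ge cNT^{2/3}$ in some market.

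Theorems 2 and 3(a) determine the minimax regret for known networks up to logarithmic factors. Part (b) shows that the fast rate does not come from hidden smoothness of mean demand.

**Remark 3 (Large and unknown networks).** For bounded $d$, the loss per consumer and period vanishes once $T\gg\ln^9(3NT)$. No two consumers need share a utility. For an entirely unknown network the bound is $\widetilde O(N^3\sqrt T)$.

We next consider the observation model of Bracale and Michailidis. Under *public shocks*, consumers see the whole shock vector and play the Nash equilibrium

$$
x_i=\Gamma_i\big(\xi_i-b_ip_i+(\mathbf G\mathbf x)_i\big).
$$

**Corollary 1 (Public shocks).** Let the market satisfy Assumptions 1–4. Suppose also that $\sum_j|g_{ij}|/\mu_j\le1-1/\kappa$ and $\sum_jg_{ij}^2\le\zeta^2$ for all $i$. Run Algorithm 1 on public-shock data with $\lambda=\sqrt\Lambda\,(1+\kappa^2\zeta\sqrt{2T})$. Its expected regret, measured in expected public-shock revenue, is at most

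$$
C(d+1)^2N\big(\sqrt T+\zeta T\big)\Lambda^{9/2}.
$$

In particular, the bound of Theorem 2 holds when $|g_{ij}|\le\kappa/N$ and $N\ge T$.

**Remark 4 (Shape constraints and tuning).** Let $\eta$ be the right side in Step 4. That constraint is equivalent to

$$
\tilde q\big(\widehat F_i^s(x)-\eta\big)\le\tilde\psi(x)-\tilde\theta^\top\widehat z_i^s\le\tilde q\big(\widehat F_i^s(x)+\eta\big)\qquad(x\in\mathcal X_T),
$$

where an inequality is dropped if its argument leaves $(0,1)$. The data therefore impose only linear constraints on two monotone functions and a vector, and no bandwidth is needed. If $\kappa$ is unknown, one may use $\ln T$ in its place. Once $\ln T\ge\kappa$, this costs only further logarithmic factors.

**Remark 5 (Why we avoid regression).** Bracale and Michailidis regress $-b_ip_i+(\mathbf G\mathbf x)_i$ on $x_i$. A shock in the first-order condition moves $x_i$, so this regressor is endogenous. For example, take $N=b_1=1$ and $\psi(x)=x-1$, and let $p-\frac12$ and $\xi$ be independent and uniform on $[-\frac18,\frac18]$. Then $x=1-p+\xi$, and symmetry gives

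$$
\mathbb E[-p\mid x]=\psi(x)-\tfrac12\big(x-\tfrac12\big).
$$

Isotonic regression thus recovers half the true slope. We do not rely on their regret bound, and (3) has no such bias.

## 5 Future directions: addressing limitations

Our guarantee is statistical. Step 1 is a nonconvex optimization, and we do not claim that it runs in polynomial time. We have not optimized the factor $(d+1)^2$ or the logarithms. For public shocks on sparse networks with strong links, Corollary 1 is uninformative, and we do not know whether $\sqrt T$ regret is attainable. Assumption 2 excludes atoms and gaps in the shock distribution, and it would be useful to know whether they change the rate.

## Appendix Roadmap

Appendix A proves Lemma 1. Appendix B proves the graph lemma and Theorem 1. Appendix C proves Theorem 2 and Corollary 1. Appendix D proves Theorem 3.

## A Proof of Lemma 1

Brouwer's theorem gives a fixed point $\mathbf m$. Put $\mathbf v=\mathbf m'-\mathbf m$ and $\mathbf e=\mathbf m'-\Phi_{\mathbf p}(\mathbf m')$. The map $y\mapsto\mathbb E\,\Gamma_i(\xi_i+y)$ is nondecreasing and $1/\mu_i$-Lipschitz. Hence $\mathbf v=\mathbf e+\mathbf S\mathbf G\mathbf v$ for a diagonal matrix $\mathbf S$ with $0\le S_{ii}\le1/\mu_i$.

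Under the contraction condition, $|\mathbf v|\le|\mathbf e|+\mathbf D^{-1}|\mathbf G||\mathbf v|$. Since $(\mathbf I-\mathbf D^{-1}|\mathbf G|)^{-1}$ is entrywise nonnegative, $\|\mathbf v\|_1\le\mathbf V^\top|\mathbf e|\le\kappa\sqrt N\|\mathbf e\|_2$.

Under the variational condition, let $\mathbf y=\mathbf S\mathbf G\mathbf v$. Then $\mu_iy_i^2\le y_i(\mathbf G\mathbf v)_i$, so

$$
\|\mathbf y\|_2^2/\kappa\le\mathbf y^\top(\mathbf D-\mathbf G)\mathbf y\le\mathbf y^\top\mathbf G\mathbf e\le\kappa\|\mathbf y\|_2\|\mathbf e\|_2.
$$

Thus $\|\mathbf v\|_2\le(1+\kappa^2)\|\mathbf e\|_2$. The stated inequality follows in both cases, and it implies uniqueness. ∎

## B Proof of the extrapolation theorem

### B.1 Short walks in a sequence of matchings

Consider a finite bipartite multigraph in which each edge has a *time* and a *label* in $\{-T,\dots,T\}^d$. Suppose that edges with the same time share no vertex.

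The label of a walk is the signed sum of its edge labels, with sign $+$ for a step from left to right and $-$ otherwise. An edge is *spanned* if some walk of at most $2\ell-1$ strictly earlier edges leads from its left end to its right end and has the same label.

**Lemma 2.** If the graph has at most $n$ vertices and $2^\ell\ge n(2\ell T+1)^d$, then at most $(\ell+1)n$ edges are not spanned.

For $d=0$ this is, up to constants, a case of Theorem 1.3 of Bodwin et al. (2025). We follow their argument while keeping track of labels.

*Proof.* Delete all spanned edges, and let $E$ edges remain. Call a walk *increasing* if its times strictly increase.

We claim that an increasing walk of a given length $k\le\ell$ is determined by its start, end and label. Otherwise, take two distinct walks that agree in these data, with $k$ minimal. Their last edges differ, since a common last edge could be removed. These edges share a vertex, so their times differ.

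The later of the two, $e$, is then strictly later than every other edge of both walks. Write the walk containing it as $Pe$ and the other as $Q$. The reverse of $P$, followed by $Q$, joins the ends of $e$ with the same signed label and has $2k-1$ edges. So $e$ is spanned, a contradiction.

There are therefore at most $n^2(2\ell T+1)^d\le n2^\ell$ increasing walks of length $\ell$. Keep each edge independently with probability $1/2$, and then delete one edge from each such walk that survives. In expectation at least $E/2-n$ edges remain. Hence some subgraph has $E'\ge E/2-n$ edges and no increasing walk of length $\ell$.

Place a token on each vertex of this subgraph. Process the edges in order of time, swapping the tokens at the ends of each edge. Every token follows an increasing walk, and the tokens make $2E'$ moves in total. Thus $2E'\le(\ell-1)n$, which gives $E\le(\ell+1)n$. ∎

### B.2 Proof of Theorem 1

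Put $A=36\kappa^3\ell$ and $\tau=A\varepsilon$, so that $K\varepsilon=3\kappa\tau$. We may assume $K\varepsilon<1$, since otherwise no pair is unresolved. Write $y_s=\theta^\top z_s$ and $F_s=F_\omega(\cdot\mid z_s)$. Tildes denote the same objects for a type $\tilde\omega$.

Let $w_s\in\{-T,\dots,T\}^d$ list the entries of $\lfloor Tz_s\rfloor$ at the unknown coordinates, padded with zeros if necessary. Let $\Delta$ list the corresponding entries of $(\tilde\theta-\theta)/T$. Then

$$
|\tilde y_s-y_s-\Delta^\top w_s|\le2\kappa/T. \tag{4}
$$

Call $(s,x)$ *central* if $\tau\le F_s(x)\le1-\tau$, and a *tail pair* otherwise.

**Step 1: Central pairs.** Group the central pairs by $k=\lfloor\operatorname{logit}F_s(x)\rfloor$. Since $\tau\ge1/T$, there are at most $2\ln T+2$ groups. Fix one. For a pair $e=(s,x)$ in it, write

$$
u_e=F_s(x),\qquad v_e=\psi(x)-y_s=q(u_e).
$$

Partition the line into half-open cells of length $1/(\kappa T)$. Regard $e$ as an edge from $x$ to the cell containing $v_e$, with time $s$ and label $w_s$. By (1), edges with the same time share no vertex.

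Assumption 2 makes $q$ a $\kappa$-Lipschitz function of $\operatorname{logit}u$, so all $v_e$ in the group lie in an interval of length $\kappa$. The graph thus has at most $(T-1)+(\kappa^2T+2)\le2\kappa^2T$ vertices. By Lemma 2, at most $2\kappa^2T(\ell+1)$ edges are not spanned. We show that every spanned edge is resolved.

For each cell $J$ in the graph, let $u_J$ be the value $u_e$ of one edge at $J$. Every edge $e$ at $J$ then satisfies

$$
|v_e-q(u_J)|\le1/(\kappa T),\qquad|u_e-u_J|\le1/T\le\varepsilon. \tag{5}
$$

Fix a spanned edge $e_0$ with time $s_0$ and cell $J_0$, and fix $\tilde\omega\in\mathcal V_{s_0}$. Let $\sigma\ge1/\kappa$ be the value of $\tilde q'$ at the point with logit $k$. Moving $u_J$ by at most $\tau/3$ changes its logit by at most $\ln2$. Assumption 2 therefore gives, for every $J$,

$$
\sigma/\kappa\le\tilde q'\le\kappa\sigma\quad\text{on }[u_J-\tau/3,\;u_J+\tau/3]. \tag{6}
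$$

For an edge $e=(s,x)$ at $J$, put $\tilde v_e=\tilde\psi(x)-\tilde y_s$ and define the residual

$$
\mathcal R(e)=\big[\tilde\psi(x)-\psi(x)\big]-\big[\tilde q(u_J)-q(u_J)\big]-\Delta^\top w_s .
$$

By (4) and (5),

$$
|\tilde v_e-\tilde q(u_J)-\mathcal R(e)|\le\frac1{\kappa T}+\frac{2\kappa}T\le3\kappa^2\sigma\varepsilon. \tag{7}
$$

If $e$ is earlier than $e_0$, then $|\tilde H(\tilde v_e)-u_J|\le2\varepsilon\le\tau/3$, by (5) and the definition of $\mathcal V_{s_0}$. Then (6) gives $|\tilde v_e-\tilde q(u_J)|\le2\kappa\sigma\varepsilon$, and (7) gives $|\mathcal R(e)|\le4\kappa^2\sigma\varepsilon$.

Take the signed sum of residuals along a walk that spans $e_0$. The vertex terms telescope, and the labels add up to the label of $e_0$. So this sum equals $\mathcal R(e_0)$. Using (7) once more,

$$
|\tilde v_{e_0}-\tilde q(u_{J_0})|\le\big(4(2\ell-1)+3\big)\kappa^2\sigma\varepsilon\le\frac\sigma\kappa\cdot\frac\tau3 .
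$$

The lower bound in (6) now gives $|\tilde H(\tilde v_{e_0})-u_{J_0}|\le\tau/3$. The error at $e_0$ is thus at most $\tau/3+\varepsilon\le K\varepsilon$. Summing over groups, at most $CT\ell\Lambda$ central pairs are unresolved.

**Step 2: Distance to earlier indices.** Let $\delta_1=1$, and for $s>1$ let

$$
\delta_s=\min\Big\{1,\ \min_{s'<s}\ \sup_{\tilde\omega\in\mathcal V_s}|\tilde y_s-\tilde y_{s'}|\Big\}.
$$

We claim that

$$
\#\{s:\delta_s>A\gamma\}\le12\kappa\ell/\gamma\qquad\text{for every }\gamma\in[\varepsilon,1]. \tag{8}
$$

Sort the times into at most $3\kappa/\gamma$ bins, so that $y_s\in[-\kappa,\kappa]$ varies by at most $\gamma$ within a bin. If $d=0$, then $\tilde y_s=y_s$, so $\delta_s\le\gamma$ except at the first time in each bin. This proves (8) for $d=0$.

Let $d\ge1$, and fix a bin with first time $s_1$. For $s'<s$ in the bin and $\tilde\omega\in\mathcal V_s$, we first show that

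$$
|\tilde y_{s'}-\tilde y_{s_1}|\le16\kappa^3\gamma. \tag{9}
$$

The left side is at most $2\kappa$, so we may assume $\gamma\le1/(8\kappa^2)$. For independent $X,X'$ with law $F_{s_1}$,

$$
\int_0^1F_{s_1}(1-F_{s_1})\,dx=\tfrac12\mathbb E|X-X'|\ge\operatorname{Var}X\ge1/\kappa .
$$

The set where $F_{s_1}(1-F_{s_1})\ge1/(2\kappa)$ is therefore an interval of length at least $2/\kappa>1/T$. Choose a grid point $x$ in it.

By (2), the values $\tilde F_{s'}(x)$ and $\tilde F_{s_1}(x)$ are within $2\varepsilon+\kappa\gamma\le2\kappa\gamma$ of each other and of $F_{s_1}(x)$. Both lie in $[\frac1{4\kappa},1-\frac1{4\kappa}]$, where $\tilde q'\le8\kappa^2$. Applying $\tilde q$ to both values proves (9). With (4), it follows that

$$
|\Delta^\top(w_{s'}-w_{s_1})|\le16\kappa^3\gamma+\gamma+4\kappa/T\le18\kappa^3\gamma .
$$

Now apply Lemma 2 to the graph with two vertices and one edge, labelled $w_s$, for each time $s$ in the bin. All but $2(\ell+1)\le4\ell$ edges are spanned. The signs along a spanning walk sum to one. So if $s$ is spanned, then $w_s-w_{s_1}$ is a signed sum of at most $2\ell-1$ vectors $w_{s'}-w_{s_1}$ with $s'<s$ in the bin. For every $\tilde\omega\in\mathcal V_s$ this gives

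$$
|\tilde y_s-\tilde y_{s_1}|\le\gamma+4\kappa/T+18(2\ell-1)\kappa^3\gamma\le A\gamma .
$$

This proves (8). Applying (8) at $\gamma=\varepsilon,2\varepsilon,4\varepsilon,\dots$ yields

$$
\sum_{s:\,\delta_s>\tau}\delta_s\le\sum_{j\ge0:\,2^j\varepsilon\le1}2A\cdot12\kappa\ell\le C\ell^2\Lambda. \tag{10}
$$

**Step 3: Tail pairs.** Suppose $\delta_s<1$, and let $s'$ attain the minimum in its definition. Since $\omega\in\mathcal V_s$, we also have $|y_s-y_{s'}|\le\delta_s$. If $\delta_s\le\tau$, then (2) bounds every error at time $s$ by $\varepsilon+2\kappa\tau\le K\varepsilon$, so all pairs at that time are resolved.

Otherwise, let $\nu$ be $\kappa\delta_s$ rounded up to a multiple of $1/T$. The grid points with $F_s(x)<\tau$ form an initial segment of $\mathcal X_T$. For all but its last $2\nu T$ points, $x+2\nu$ is in the segment too. For such $x$ and any $\tilde\omega\in\mathcal V_s$, (1) gives

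$$
\tilde F_s(x)\le\tilde F_{s'}(x+\nu)\le F_{s'}(x+\nu)+\varepsilon\le F_s(x+2\nu)+\varepsilon<\tau+\varepsilon .
$$

Since also $F_s(x)<\tau$, the pair $(s,x)$ is resolved. The upper tail is symmetric, with $x-\nu$ and $x-2\nu$.

So at most $4\nu T\le8\kappa\delta_sT$ tail pairs are unresolved at time $s$. This bound is trivially true when $\delta_s=1$. By (10), at most $CT\ell^2\Lambda$ tail pairs are unresolved in total. Together with Step 1, this proves the theorem. ∎

## C Regret bounds

### C.1 Proof of Theorem 2

For the analysis, continue the algorithm until $T$ complete blocks have been played. Let $z_i^s=(-p_i^{(s)},\mathbf m(\mathbf p^{(s)}))$ and $L_s=r^\star-r(\mathbf p^{(s)})\in[0,N]$. The length $n_s$ is independent of $L_s$, and $\mathbb E\,n_s=\sum_{n\le T}1/n\le\Lambda$. Hence

$$
\mathbb E\,R(T)\le\mathbb E\sum_{s\le T}n_sL_s\le\Lambda\,\mathbb E\sum_{s\le T}L_s. \tag{11}
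$$

We keep $\lambda\ge1$ general until Step 4. Let $\mathcal E$ be the event that

$$
|\widehat F_i^s(x)-F_{\omega_i}(x\mid z_i^s)|\le\lambda/\sqrt{n_s}\quad\text{for all }i\le N,\ s\le T,\ x\in\mathcal X_T.
$$

**Step 1: Confidence sets.** If $F$ is a distribution function on $[0,1]$ with mean $m$, then

$$
0\le m-\frac1T\sum_{x\in\mathcal X_T}(1-F(x))\le\frac1T. \tag{12}
$$

On $\mathcal E$ this gives $\|\widehat z_i^s-z_i^s\|_\infty\le2\lambda/\sqrt{n_s}$. By (2), the true types are never discarded. Also by (2), every type $\tilde\omega$ that survives block $s$ satisfies

$$
\max_{x\in\mathcal X_T}|F_{\tilde\omega}(x\mid z_i^s)-F_{\omega_i}(x\mid z_i^s)|\le6\kappa^2\lambda/\sqrt{n_s}. \tag{13}
$$

**Step 2: Squared prediction errors.** Fix $i$. For $0\le j\le\bar\jmath=\lfloor\log_2T\rfloor$, let $\varepsilon_j=6\kappa^2\lambda2^{-j/2}$. Consider the sequence of those $z_i^{s'}$ with $s'<s$ and $n_{s'}\ge2^j$, followed by $z_i^s$. Let $Z_{s,j}$ count the unresolved pairs at its last term, at accuracy $\varepsilon_j$.

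Apply Theorem 1 to the subsequence of all blocks of length at least $2^j$. On every sample path,

$$
\sum_{s\le T}Z_{s,j}\mathbf 1\{n_s\ge2^j\}\le CT\ell^2\Lambda .
$$

Since $Z_{s,j}$ is determined before $n_s$ is drawn, taking expectations gives

$$
\mathbb E\sum_{s\le T}Z_{s,j}\le2^j\,CT\ell^2\Lambda. \tag{14}
$$

On $\mathcal E$, let $\tilde\omega_i^s$ be the type of consumer $i$ in the optimistic market of block $s$, and define

$$
e_s(x)=|F_{\tilde\omega_i^s}(x\mid z_i^s)-F_{\omega_i}(x\mid z_i^s)|,\qquad W_{i,s}=|M_{\tilde\omega_i^s}(z_i^s)-M_{\omega_i}(z_i^s)|.
$$

Set both to zero off $\mathcal E$. By (13), at most $Z_{s,j}$ grid points have $e_s(x)>K\varepsilon_j$. Since $K\varepsilon_0\ge1$, every $e\in[0,1]$ satisfies

$$
e^2\le K^2\varepsilon_{\bar\jmath}^2+2K^2\sum_{j\le\bar\jmath}\varepsilon_j^2\,\mathbf 1\{e>K\varepsilon_j\}.
$$

By (12), $W_{i,s}^2\le2/T^2+\frac2T\sum_xe_s(x)^2$. Combining these bounds with (14),

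$$
\mathbb E\sum_{s\le T}W_{i,s}^2\le\frac2T+2TK^2\varepsilon_{\bar\jmath}^2+CK^2\ell^2\Lambda\sum_{j\le\bar\jmath}2^j\varepsilon_j^2\le C\lambda^2\ell^4\Lambda^2. \tag{15}
$$

**Step 3: Propagation through the network.** Let $\tilde{\mathbf m}^s$ be the equilibrium of the optimistic market at $\mathbf p^{(s)}$. Apply Lemma 1 to that market, with $\mathbf m'=\mathbf m(\mathbf p^{(s)})$. The $i$th residual has absolute value $W_{i,s}$. On $\mathcal E$, optimism then gives

$$
L_s\le\frac1T+\|\tilde{\mathbf m}^s-\mathbf m(\mathbf p^{(s)})\|_1\le\frac1T+2\kappa^2\sqrt N\Big(\sum_iW_{i,s}^2\Big)^{1/2}.
$$

By the Cauchy–Schwarz inequality, (11), (15) and $\ell\le C(d+1)\Lambda$,

$$
\mathbb E\,R(T)\le C\lambda(d+1)^2\Lambda^4N\sqrt T+NT\Lambda\,\mathbb P(\mathcal E^c). \tag{16}
$$

**Step 4: Concentration.** The empirical distribution function $\widehat H$ of $n$ independent draws from $H$ satisfies $\mathbb P(\sup|\widehat H-H|>\eta)\le2e^{-2n\eta^2}$ (Massart, 1990). Apply this, conditionally on the block lengths, to the shocks of each consumer in each block. With probability at least $1-2NTe^{-2\Lambda}\ge1-1/T$,

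$$
\sup_v|\widehat H_i^s(v)-H_i(v)|\le\sqrt{\Lambda/n_s}\quad\text{for all }i\le N,\ s\le T. \tag{17}
$$

By (1), $\widehat F_i^s(x)=\widehat H_i^s(\psi_i(x)-\theta_i^\top z_i^s)$. So $\mathbb P(\mathcal E^c)\le1/T$ for $\lambda=\sqrt\Lambda$, and (16) proves the theorem. ∎

### C.2 Proof of Corollary 1

The derivation of (16) uses the observations only through the event $\mathcal E$. It therefore also holds for public-shock data, with $r$ and $z_i^s$ still defined by the private-shock equilibrium.

The condition $\sum_j|g_{ij}|/\mu_j\le1-1/\kappa$ makes the public best-response map a contraction in the norm $\max_j\mu_j|x_j|$. Its equilibrium $\mathbf x^{\rm pub}$ is thus unique. Let $\mathbf x$ be the private-shock consumption at the same price and shocks, with mean $\mathbf m$. Put $\mathbf a=\mathbf G(\mathbf x^{\rm pub}-\mathbf m)$ and $\mathbf a^0=\mathbf G(\mathbf x-\mathbf m)$. Then

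$$
|x_j^{\rm pub}-x_j|\le\frac{|a_j|}{\mu_j},\qquad|a_i|\le|a_i^0|+\sum_j\frac{|g_{ij}|}{\mu_j}|a_j| .
$$

Consequently $\|\mathbf a\|_\infty\le\kappa\|\mathbf a^0\|_\infty$ and $\max_i\mathbb E|a_i|\le\kappa\max_i\mathbb E|a_i^0|$.

The coordinates of $\mathbf x$ are independent and lie in $[0,1]$, so $\mathbb E|a_i^0|\le\zeta$. The two expected revenues therefore differ by at most $\kappa^2N\zeta$ at every price.

Hoeffding's inequality gives $\mathbb P(|a_i^0|>\zeta\sqrt{2\Lambda})\le2e^{-4\Lambda}$. The $T$ blocks contain at most $T^2$ periods. With probability at least $1-1/T$, we thus have $\|\mathbf a\|_\infty\le\kappa\zeta\sqrt{2\Lambda}$ in all of them. On this event, $\widehat F_i^s(x)$ lies between the two values

$$
\widehat H_i^s\big(\psi_i(x)-\theta_i^\top z_i^s\pm\kappa\zeta\sqrt{2\Lambda}\big).
$$

If (17) also holds, its error is at most $\sqrt{\Lambda/n_s}+\kappa^2\zeta\sqrt{2\Lambda}\le\lambda/\sqrt{n_s}$. Hence $\mathbb P(\mathcal E^c)\le2/T$. Adding $2\kappa^2N\zeta T$ to (16) completes the proof. ∎

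## D Proof of Theorem 3

It suffices to bound the average regret under a prior for one consumer. With independent copies of that prior, revenue is additive, and the other consumers' data amount to independent randomization. The lower bounds then add up.

Start from $h_0(x)=3x^2/2$, whose response is $\Gamma_0(v)=v/3$ on $[0,3]$, and from the shock density

$$
f_0(v)=\frac1{2v^3}\mathbf 1_{[1/2,1]}(v)+\frac18\mathbf 1_{(1,3]}(v).
$$

For $p\in[1/2,1]$ we have $\mathbb E(\xi-p)_+=1/(4p)$, so revenue equals $1/12$ at every price. All densities below lie between $1/16$ and $4$ on $[1/2,3]$ and vanish elsewhere. They therefore satisfy Assumption 2 with $\kappa=64$.

### D.1 Part (a)

Let $\eta=1/(16\sqrt T)$ and $f_\pm(v)=f_0(v)\pm\eta(v-2)\mathbf 1_{(1,3]}(v)$. The revenues are $1/12\pm2\eta p/9$. At any price, the two instantaneous regrets sum to $\eta/9$. Moreover,

$$
\mathrm{KL}(f_+\|f_-)\le\int\frac{(f_+-f_-)^2}{f_-}\le\frac{128}3\eta^2=\frac1{6T}.
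$$

By Pinsker's inequality, the two laws of the history are within total variation $1/2$, even if the shocks are revealed after each period. The average of the two expected regrets is thus at least $T\eta/36=\sqrt T/576$. ∎

### D.2 Part (b)

We place the same oscillating pattern in the utility and in the shock density, so that the two align near one hidden price.

Let $n=1024\lceil T^{1/3}\rceil$. Fix a nonzero $C^1$ function $\varphi$ supported in $[0,1]$, with $|\varphi|,|\varphi'|\le1/16$ and $\int\varphi=\int v\varphi(v)\,dv=0$. Put $\alpha=\int\varphi^2\in(0,1)$.

For signs $\sigma_0,\dots,\sigma_{n-1}$, extended by zero to other indices, let $c_m=\sum_k\sigma_k\sigma_{k+m}$. Independent uniform signs give $\mathbb E\sum_mc_m^2=n^2+n(n-1)$. Fix signs with $\sum_mc_m^2\le2n^2$, and define

$$
S(v)=\sum_k\sigma_k\varphi\big(n(v-1)-k\big),\qquad\mathcal A(t)=\int S(v)S(v+t)\,dv .
$$

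The function $S$ is supported in $[1,2]$ and is orthogonal to affine functions. The response $\Gamma=\Gamma_0+S/n$ maps $[0,3]$ onto $[0,1]$ with slope between $1/4$ and $1/2$. It therefore comes from a $2$-strongly convex $h$, which we use in all instances.

For $j=1,\dots,n/2$, let $p_j=1/2+j/n$ and $f_j=f_0+S(\cdot-p_j)$. For $p\in[1/2,1]$, the density $f_0$ is constant on the support of $S(\cdot-p)$, and $\Gamma_0(\cdot-p)$ is affine on the support of $S(\cdot-p_j)$. Mean demand is thus $1/(12p)$ under $f_0$, and under $f_j$ it is exactly

$$
\frac1{12p}+\frac1n\mathcal A(p-p_j).
$$

We have $\mathcal A(0)=\alpha$ and $|\mathcal A(t)|\le\frac\alpha n\big(|c_{\lfloor nt\rfloor}|+|c_{\lfloor nt\rfloor+1}|\big)$. Hence, for every $p$,

$$
\sum_j\mathcal A(p-p_j)^2\le8\alpha^2. \tag{18}
$$

Let $\mathcal B_j=\{p:|\mathcal A(p-p_j)|>\alpha/4\}$, and let $T_j$ count the periods with a price in $\mathcal B_j$. Under $f_j$, the price $p_j$ earns at least $1/12+\alpha/(2n)$. Every price outside $\mathcal B_j$ therefore has regret at least $\alpha/(4n)$.

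By (18), each price lies in at most $128$ of the sets $\mathcal B_j$. So the average over $j$ of $\mathbb E_0T_j$ is at most $256T/n\le T/4$.

With Gaussian observations, the laws of the history satisfy

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac1{2n^2}\,\mathbb E_0\sum_{t\le T}\mathcal A(p^t-p_j)^2 .
$$

By (18), the average of this over $j$ is at most $8T/n^3$. Pinsker's and Jensen's inequalities bound the average total variation by $(4T/n^3)^{1/2}\le1/4$. The average of $\mathbb E_jT_j$ is then at most $T/2$. The average regret is therefore at least $\alpha T/(8n)\ge cT^{2/3}$. ∎
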